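# Tight Limits on Multi-user Location Privacy through Cooperative Querying of a Public Cache

Claude

*Autonomous unpublished manuscript*

**Abstract**—Users of a location-based service (LBS) can share query results in a cache. A user whom the cache already serves may stay silent or send a misleading query, and Hong and Duan found that querying helps. This paper determines how much it can help at most. We assume independent locations and public queries, and let $H$ be the largest expected number of cache hits when served users stay silent. Call a user concealed if the adversary's guess misses him by more than his service flexibility. For any priors and flexibilities, a scheme with at most one query per user on average conceals at most $eH$ users in expectation. On the unit interval, its total privacy gain exceeds the sum of the flexibilities by at most $2H$. A relay scheme, for users with different priors and small flexibility, shows that both constants are best possible. It also attains our trade-off between privacy, hits and saved queries asymptotically. On a line, letting less flexible users go first secures at least half the hits that silent cooperation can obtain in any sequence. With a common prior on finitely many cells, zero flexibility and at most one query each, the factor $e$ falls to $e/(e-1)$, which is tight user by user. On trees, unequal flexibilities restore the factor $e$ even for a common prior.

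**Index Terms**—Location privacy, cooperative caching, service flexibility, converse bounds, occupancy inequalities.

## 1 Introduction

A location-based service answers a query with information about the surroundings of the reported point. A useful answer requires a report near the user, so the platform learns roughly where he is. Shokri *et al.* [2] measured privacy by the error of an optimal Bayesian adversary and computed a single user's best obfuscation by linear programming. That error never exceeds the user's loss of service quality when both are measured by the same distance, since the adversary can simply guess the reported point (see, e.g., [3]).

Caching escapes this restriction without a trusted intermediary. Content can be fetched ahead of need [4] or obtained from peers. In MobiCrowd [5], a user whose peers hold the answer does not contact the platform. Niu *et al.* [6] related privacy to the cache hit ratio and selected dummy queries for their contribution to the cache.

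The closest work is that of Hong and Duan [1]. They combined a shared cache with service flexibility, and showed that a user served by the cache does better to query than to hide. His query confuses the adversary and enlarges the cache for later users. They evaluated their scheme against the error of an adversary who observes nothing, which is $1/4$ for a uniform prior on $[0,1]$. That benchmark does not depend on how much the users have to share. We know of no bound that does and that covers every cooperative scheme.

**Question 1.** *How much privacy can any way of querying provide, compared with what the cache provides when served users hide?*

Counting a scheme's own hits does not answer this, because extra queries can manufacture hits. Suppose two users share a known site and all later users occupy distinct known sites. Hiding yields one hit. If each served user queries the next user's site, every user after the first has a hit. We show that privacy cannot be multiplied without limit in this way.

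Extra queries also use up the cache's saving in server load.

**Question 2.** *How much privacy is possible if a given fraction of the queries must still be saved?*

Finally, [1] studies the query sequence, analytically for two users and numerically for three.

**Question 3.** *For many users, how do the sequence and the users' heterogeneity affect these limits?*

Our results assume independent locations and public queries, and are as follows.

- *A limit on all cooperative schemes:* Let $H$ be the best expected number of hits under hiding. With at most one query per user on average, at most $eH$ users are concealed in expectation. On a map of radius $R$, the total privacy gain exceeds the sum of the flexibilities by at most $4RH$.
- *A relay scheme that meets the limit:* For suitable user-dependent priors and small flexibility, both constants are attained asymptotically on a line. So is the whole trade-off with a nonnegative number of saved queries.
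- *A sequence guarantee for any number of users:* On a line, the least-flexible-first sequence with binary queries obtains at least half the hits of any hiding scheme in any sequence.
- *Limits under a common prior:* On finitely many cells with zero flexibility and at most one query each, the sharp factor for an individual user is $e/(e-1)$. On trees, differences in flexibility alone bring the overall factor back to $e$.

Section 2 gives the model, and Section 3 proves the limit. Section 4 presents the relay scheme. Sections 5 and 6 treat the query sequence and common priors, and Section 7 concludes. The proofs are in the appendices and use no result of [1].

## 2 System Model and Problem Formulation

The map is a compact metric space $(\mathcal M,D)$ with radius $R=\min_{o}\max_x D(o,x)>0$. The unit interval has $R=1/2$, and the Euclidean unit square has $R=1/\sqrt2$. There are $N$ users with independent locations $X_i\sim\psi_i$ and service flexibilities $Q_i\ge0$. A query at $y$ *serves* user $i$ if $D(X_i,y)\le Q_i$. Priors, flexibilities and strategies are public.

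### 2.1 Cooperative Query Schemes

The cache starts empty, and users are numbered in the sequence in which they act.

**Definition 1 (Scheme).** User $i$ posts a finite, possibly empty list $Y_i$ of queries. He chooses it from $X_i$, the history $T_{i-1}=(Y_1,\dots,Y_{i-1})$ and private randomness. Almost surely, some query in $T_i$ must serve him. He is *covered*, or has a *hit*, if a query in $T_{i-1}$ already serves him.

Write $T=T_N$. Let $L$ be the total number of queries, assumed to have finite mean. The number of *saved queries* is
$$S=N-\mathbb E L .$$
The schemes of [1] are the *always-query* schemes, in which each list has exactly one entry. They have $S=0$.

### 2.2 Privacy against the Adversary

The adversary sees $T$ and guesses each location.

**Definition 2 (Privacy).** User $i$'s privacy gain and concealment probability are
$$\pi_i=\inf_{\hat x}\mathbb E\,D(X_i,\hat x(T)),\qquad c_i=\inf_{\hat x}\Pr\big(D(X_i,\hat x(T))>Q_i\big).$$
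We put
$$\Pi=\sum_i\pi_i,\qquad C=\sum_i c_i,\qquad G=\frac1R\Big(\Pi-\sum_iQ_i\Big).$$

Here $\Pi$ is the total expected privacy gain of [1], and $C$ is the expected number of concealed users. A lone user with one query has $\pi_i\le Q_i$ and $c_i=0$. Thus $G$ and $C$ measure privacy beyond the reach of individual obfuscation.

### 2.3 The Hiding Benchmark

**Definition 3 (Hiding).** In a *hiding scheme*, covered users post nothing and every other user posts one query. Let $H$ be the supremum of the expected number of hits over hiding schemes in the given sequence.

We also use a benchmark that does not depend on the sequence. Let $\tau$ be the least number of points that together serve all the realized locations, and put $H^{\rm off}=N-\mathbb E\tau$. Every scheme makes at least $\tau$ queries, so $H\le H^{\rm off}$ in every sequence. With zero flexibility, both equal $N$ minus the expected number of distinct locations.

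## 3 Limits of Multi-user Cooperation against Inference Attack

We first describe an attack. We then show that resisting it forces a scheme to leave queries unused, and that the hiding benchmark limits how many can be unused.

### 3.1 Adversary's Inference Attack

Number the queries $y_1,\dots,y_L$ in order of posting. Let $Z_i$ be the index of the first query that serves user $i$, and define
$$p_{iz}=\Pr(Z_i=z\mid T),\qquad q_i=\max_z p_{iz}.$$
The adversary guesses a query that maximizes $p_{iz}$. For the distance loss, it guesses the centre of the map instead when that is better.

**Lemma 1.** *Given $T$, the locations are independent, and the law of $X_i$ depends only on $T_i$. Moreover,*
$$c_i\le\mathbb E[1-q_i],\qquad \pi_i\le Q_i+R\,\mathbb E\min\{1,2(1-q_i)\}.$$

The independence is the standard product property of communication transcripts (see, e.g., [7]).

### 3.2 Counting Unused Queries

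Call query $z$ *unused* if no user has $Z_i=z$, and let $U$ be the number of unused queries.

**Lemma 2.** *Every scheme satisfies $\mathbb EU\le H-S$.*

Intuitively, a hiding scheme can imitate any scheme by postponing each query until somebody needs it. Every unused query then becomes a saved one.

From the adversary's viewpoint, the users are independent balls, the queries are bins, and the unused queries are empty bins. The next lemma shows that unpredictable balls must leave bins empty.

**Lemma 3.** *Let $N$ balls fall independently into $L$ bins, with ball $i$ entering bin $z$ with probability $p_{iz}$. Let $q_i=\max_zp_{iz}$, and let $u$ be the expected number of empty bins.*

*(a) For every real $\lambda\ge1$,*
$$e^{\lambda}u\ge(1+\lambda)(L-N)+\lambda\sum_i(1-q_i).$$

*(b) For every $\lambda\in\{\frac12,1,\frac32,\dots\}$,*
$$4^{\lambda}u\ge(1+\lambda)(L-N)+\lambda\sum_i\min\{1,2(1-q_i)\}.$$

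The three lemmas give our main bound.

**Proposition 1.** *For all priors and flexibilities, every scheme satisfies*
$$e^{\lambda}(H-S)\ge\lambda C-(1+\lambda)S\qquad(\lambda\ge1),\tag{1}$$
$$4^{\lambda}(H-S)\ge\lambda G-(1+\lambda)S\qquad(\lambda=\tfrac12,1,\tfrac32,\dots).\tag{2}$$
*In particular, every scheme with $S\ge0$ satisfies*
$$C\le eH,\qquad \Pi\le\sum_iQ_i+4RH.\tag{3}$$

Since $H\le H^{\rm off}$, this also bounds what can be gained by optimizing the strategies and the sequence together. For example, if hiding can serve at most 10% of the users from the cache, no always-query scheme conceals more than 27.2% of them.

To optimize over $\lambda$, let $\phi_m$ be the piecewise linear function with nodes
$$\phi_m(k/m)=(1-1/m)^k,\qquad k=0,1,2,\dots$$
Thus $\phi_2$ interpolates $4^{-t}$ at the half-integers, and $\phi_m(t)\to e^{-t}$ as $m\to\infty$.

**Corollary 1.** *Every scheme satisfies*
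$$H\ge S+(C-S)\exp\Big(-\frac{C}{C-S}\Big)\qquad\text{if }C>S\ge0,\tag{4}$$
$$H\ge S+(G-S)\,\phi_2\Big(\frac{G}{G-S}\Big)\qquad\text{if }G>S\ge0.\tag{5}$$

Concealing almost everyone with one query each therefore needs $H/N$ of at least about $1/e\approx0.368$. Doing so while saving half the queries needs about $(1+e^{-2})/2\approx0.568$.

### 3.3 How Much Querying Gains over Hiding

When no single query is likely to serve a given user, hits under hiding translate into concealment. Let $C^{\rm hide}$ be the supremum of $C$ over hiding schemes in the given sequence.

**Corollary 2.** *Suppose every point serves each user with probability at most $\epsilon$. Then $H-\epsilon N\le C^{\rm hide}\le H$, and every scheme with $S\ge0$ has*
$$C\le e\,(C^{\rm hide}+\epsilon N).$$

For such priors, the advantage of querying found in [1, Lemma 1] is at most a factor $e$ in concealment, up to the additive term.

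## 4 Relay Query Scheme

We now construct users who meet these bounds. Each can be at several sites, all but at most one of which are cached when he arrives. He queries the missing site wherever he actually is, and this prepares the cache for his successor.

**Definition 4 (Relay).** Fix integers $m\ge2$ and $n\ge1$ and a real $t\ge1$. Put $w_j=\lceil j/t\rceil$. Choose distinct sites $a_{2-m},\dots,a_{w_n}$ and a common flexibility $Q>0$ such that the sites are pairwise more than $2Q$ apart.

- First, $m-1$ users at the known sites $a_{2-m},\dots,a_0$ query their own sites.
- Then come relay users $j=1,\dots,n$. User $j$ is uniform on $\{a_{w_j-m+1},\dots,a_{w_j}\}$. He queries $a_{w_j}$ if $w_j>w_{j-1}$, and otherwise stays silent.

The transcript is deterministic, so the adversary learns nothing from it.

**Proposition 2.** *Fix $0\le s<a\le1$. For each of (i) and (ii), there are instances on $[0,1]$ with $N\to\infty$, user-dependent priors and a common flexibility tending to zero, together with schemes using at most one query per user, such that $S/N\to s$ and*

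*(i) $C/N\to a$ and $H/N\to s+(a-s)e^{-a/(a-s)}$;*

*(ii) $G/N\to a$ and $H/N\to s+(a-s)\phi_2\big(a/(a-s)\big)$.*

*The same holds on the unit square. In these instances $H=H^{\rm off}$. For $s=0$, the schemes are always-query schemes in which every user maximizes his own privacy gain.*

Hence (4) and (5) are asymptotically exact over the class of all priors. The constants $e$ and $4R$ in (3) cannot be lowered on the interval or the square, and neither can the factor $e$ in Corollary 2, since the relay users have $\epsilon=1/m$. (The $m-1$ initial users can be given the same property; see Appendix E.) This answers Questions 1 and 2. Reaching the limit requires no altruism, because each relay user solves his own max-min program from [1].

The other ingredients of the bounds are also needed.

- *The term $\sum_iQ_i$.* A lone user who is uniform on two points of a line at distance $2Q$, and who queries their midpoint, has $\pi=Q$ and $H=0$.
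- *The term $\epsilon N$ in Corollary 2.* In the relay with $m=2$ and $t=1$, no hiding scheme covers $a_j$ before user $j$ acts. Silence and querying both reveal his site, so hiding gives no privacy at all.
- *Independence.* Let successive groups of $m$ users occupy successive blocks of $m$ well-separated sites through uniformly random bijections. Let $m$ initial users occupy and query the first block, and let each group query the next block. Then $H=m$, while $C=(N-m)(1-1/m)$.

## 5 Query Sequence among Users

For two users with small flexibilities and uniform priors, [1, Proposition 7] recommends that the less flexible user query first. This rule has a guarantee for any number of users and any priors on $\mathcal M=[0,1]$.

User $i$'s *binary query from $x$* is $\max\{x-Q_i,0\}$ or $\min\{x+Q_i,1\}$, chosen by a fair coin. It is the two-sided report of [1], clipped at the boundary. Let
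$$v=\min_i\min_{y}\mathbb E|X_i-y|,$$
which equals $1/4$ for uniform priors.

**Proposition 3.** *Let $\mathcal M=[0,1]$ and $Q_1\le\dots\le Q_N$. Any scheme in which uncovered users send the binary query from their own locations has at least $H^{\rm off}/2$ hits in expectation. In particular, $H\ge H^{\rm off}/2$. Moreover, an explicit always-query scheme has $\Pi\ge vH^{\rm off}/4$.*

By Propositions 1 and 3, the optimum $\Pi^*$ over all sequences and all always-query schemes satisfies
$$\frac v4H^{\rm off}\le\Pi^*\le\sum_iQ_i+2H^{\rm off}.$$
Whenever $v$ is bounded below, $H^{\rm off}$ thus determines the optimum up to a constant factor and the additive term $\sum_iQ_i$.

The factor $1/2$ is sharp for this sequence. Take small $0<Q_1<Q_2$. Place user 1 at $1/2$, and user 2 at $1/2\pm(Q_1+Q_2)$ with equal probability. Then $H=1/2$, while the reverse sequence has one hit surely.

## 6 Extension to Users with a Common Prior

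The relay uses a different prior for each user. A common prior lowers the limit when the map consists of cells and a query serves only its own cell.

**Proposition 4.** *Let $\mathcal M$ be finite, and let all users have the same prior and zero flexibility. Let $h_n$ be the probability that user $n+1$ has a hit under hiding. Every scheme with at most one query per user satisfies*
$$c_{n+1}\le\Pr(\text{user }n+1\text{ is covered})\le\frac e{e-1}\,h_n,\tag{6}$$
*and hence $C\le\frac e{e-1}H$. No smaller constant bounds $c_{n+1}/h_n$ for all $n$ and all such instances.*

The constant is familiar from the correlation gap of coverage functions [8], and the tight example is the usual uniform one.

This improvement can disappear when users differ in flexibility. A query point may be out of reach for early users and useful to later ones, so unequal flexibilities can play the role of unequal priors.

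**Proposition 5.** *For every $\eta>0$, there is an instance on the vertices of a finite weighted tree, with a common prior and unequal flexibilities, in which an always-query scheme in the least-flexible-first sequence has $C\ge(e-\eta)H^{\rm off}>0$.*

Unlike in Proposition 2, we do not claim that each user's strategy here is individually optimal.

## 7 Conclusion

For independent users who share a public cache and send at most one query each on average, every hit available under hiding conceals at most $e$ users. On the unit interval, it adds at most $2$ to the total privacy gain beyond the users' flexibilities. A relay attains both constants asymptotically, together with the full trade-off against saved queries.

Two questions remain open. Inequalities (1) and (2) still hold with more than one query per user on average, but we have not determined the exact trade-off there. We also do not know the best constant for $C/H$ when all users share both a prior and a flexibility.

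## Appendix A: Proof of Lemma 1

We show by induction on $i$ that $X_1,\dots,X_i$ are independent given $T_i$. Given $T_{i-1}$, the pair $(X_i,Y_i)$ is generated from a fresh location and fresh randomness. It is therefore conditionally independent of $(X_1,\dots,X_{i-1})$. Conditioning further on $Y_i$ changes only the law of $X_i$ and preserves independence. This proves the first assertion. It also shows that guesses about $X_i$ may be restricted to functions of $T_i$.

Let $z$ maximize $p_{iz}$. Given $T$, the guess $y_z$ is within $Q_i$ of $X_i$ with probability at least $q_i$. This gives the bound on $c_i$.

The diameter of the map is at most $2R$, so this guess has conditional mean error at most $Q_i+2R(1-q_i)$. Guessing the centre has error at most $R$. The smaller of these is at most $Q_i+R\min\{1,2(1-q_i)\}$. ∎

## Appendix B: Proof of Lemma 2

Run the given scheme, and define lists $A_1,\dots,A_N$ recursively. If a point in $A_1,\dots,A_{i-1}$ serves user $i$, let $A_i$ be empty. Otherwise let $A_i=(y_{Z_i})$.

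Suppose $j<i$ and both $A_j$ and $A_i$ are nonempty. Then $y_{Z_i}$ serves user $i$ and $y_{Z_j}$ does not, so $Z_i\ne Z_j$. Hence at most $L-U$ of the lists are nonempty.

Each user $j$ is served by the end of his turn, so $y_{Z_j}$ is determined by $(X_j,T_j)$. Consequently $(A_1,\dots,A_{i-1})$ is independent of $X_i$.

Define a new scheme in which user $i$'s strategy is the conditional law of $A_i$ given $(X_i,A_1,\dots,A_{i-1})$. By that independence and induction on $i$, the law of $(X_i,A_1,\dots,A_i)$ is the same in the new scheme as in the construction above. The new scheme is therefore a hiding scheme. Its expected number of hits is at least $N-\mathbb E[L-U]=S+\mathbb EU$. ∎

## Appendix C: Proof of Lemma 3

We have $u=\sum_z\prod_i(1-p_{iz})$, which is affine in each row $p_i=(p_{iz})_z$.

**(a)** The claim is equivalent to
$$e^\lambda u+N+\lambda\sum_iq_i\ge(1+\lambda)L.\tag{7}$$

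Sort one row as $p_{(1)}\ge\dots\ge p_{(L)}$, and put $p_{(L+1)}=0$. The row is a mixture, over $k$, of the uniform distributions on its $k$ most likely bins, with weights $\omega_k=k(p_{(k)}-p_{(k+1)})$. Its largest entry is $\sum_k\omega_k/k$, which is the same mixture of their largest entries. The left side of (7) is thus an average of its values with this row replaced by a uniform row.

Treating the rows one at a time, we may assume that every row is uniform on its support. Then $q_i=\sum_zp_{iz}^2$, and each entry is either $1$ or at most $1/2$. Since $N=\sum_{i,z}p_{iz}$, it suffices to prove, for each bin $z$,
$$e^\lambda\prod_i(1-p_{iz})+\sum_i(p_{iz}+\lambda p_{iz}^2)\ge1+\lambda.\tag{8}$$

If some entry is $1$, its term in the sum already equals $1+\lambda$. Otherwise put $x=-\sum_i\ln(1-p_{iz})$. For $0\le p\le1/2$ and $\lambda\ge1$,
$$-\ln(1-p)\le p+\frac{p^2}{2(1-p)}\le p+\lambda p^2 .$$
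The left side of (8) is therefore at least $e^{\lambda-x}+x\ge1+\lambda$.

**(b)** Put $f(p)=p+2\lambda(p-\frac12)_+$. At most one entry of a row exceeds $1/2$, so
$$\sum_zf(p_{iz})=1+\lambda-\lambda\min\{1,2(1-q_i)\}.$$
The claim follows by summing over the bins once we prove that, for all $(p_1,\dots,p_N)\in[0,1]^N$,
$$4^\lambda\prod_i(1-p_i)+\sum_if(p_i)\ge1+\lambda.\tag{9}$$

In each variable, the left side is affine on $[0,\frac12]$ and on $[\frac12,1]$. It therefore suffices to check points of $\{0,\frac12,1\}^N$.

If some $p_i=1$, then (9) follows from $f(1)=1+\lambda$. Otherwise let $k$ entries equal $1/2$, and put $j=2\lambda-k$, an integer. Then (9) reads $2^j\ge1+j/2$. Equality holds at $j=-1$ and $j=0$, and convexity gives the inequality for every other integer. ∎

## Appendix D: Proofs of Proposition 1 and Corollaries 1 and 2

**Proposition 1.** Given $T$, the number $L$ is fixed and each $Z_i$ is a function of $X_i$. By Lemma 1, the $Z_i$ are conditionally independent, so Lemma 3 applies with $u=\mathbb E[U\mid T]$. Taking expectations and using the bounds of Lemma 1 gives
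$$e^\lambda\,\mathbb EU\ge\lambda C-(1+\lambda)S,\qquad 4^\lambda\,\mathbb EU\ge\lambda G-(1+\lambda)S.$$
Lemma 2 now gives (1) and (2). At $\lambda=1$ they read $C\le eH-(e-2)S$ and $G\le4H-2S$, which imply (3). ∎

**Corollary 1.** For (4), take $\lambda=C/(C-S)\ge1$. The right side of (1) becomes $C-S$.

For (5), put $t=G/(G-S)\ge1$ and $\lambda=\lfloor2t\rfloor/2$. The right side of (2) becomes $(G-S)(1+\lambda-t)$, and $4^{-\lambda}(1+\lambda-t)=\phi_2(t)$. ∎

**Corollary 2.** In a hiding scheme, an uncovered user is within $Q_i$ of his own query. Hence $C^{\rm hide}\le H$.

By Lemma 1, take the guess about user $i$ to be a function of $(T_{i-1},Y_i)$. When he is covered, it equals $\hat x(T_{i-1},\emptyset)$. This point is independent of $X_i$, so he is both covered and within $Q_i$ of the guess with probability at most $\epsilon$. Thus $c_i\ge\Pr(i\text{ is covered})-\epsilon$. Summing and taking the supremum gives $C^{\rm hide}\ge H-\epsilon N$. Now apply (3). ∎

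## Appendix E: Proof of Proposition 2

Fix $m$ and $t$, and let $n\to\infty$. Constants in $O(1)$ depend only on $m$ and $t$.

*Service and saved queries.* Since $t\ge1$, we have $w_j-w_{j-1}\in\{0,1\}$. After relay user $j$ acts, all sites up to $a_{w_j}$ have been queried, so he is served. Each site is queried exactly once, and
$$S=n-w_n=n(1-1/t)+O(1).$$

*Hits under hiding.* No point is within $Q$ of two sites, so $\tau$ is the number of occupied sites. The hiding scheme in which uncovered users query their own sites makes exactly $\tau$ queries. Therefore
$$H=H^{\rm off}=S+\mathbb E[\text{number of unoccupied sites}].$$

For $1\le k\le w_n-m$, site $a_k$ is possible for relay user $j$ exactly when $(k-1)t<j\le(k+m-1)t$. The number $d_k$ of such users is $\lfloor mt\rfloor$ or $\lfloor mt\rfloor+1$. There are $mn$ pairs of a relay user and a possible site, and the remaining $2m-1$ sites account for $O(1)$ of them. Hence $\sum_kd_k=mn+O(1)$, where the sum has $n/t+O(1)$ terms.

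Site $a_k$ is unoccupied with probability $(1-1/m)^{d_k}=\phi_m(d_k/m)$. The function $\phi_m$ is affine between the two possible values of $d_k/m$, and that interval contains $t$. Thus
$$H=S+\frac nt\,\phi_m(t)+O(1).$$

*Privacy.* Posteriors equal priors, so $C=n(1-1/m)$.

For $m=2$, place the even-indexed sites in $[0,1/n]$ and the odd-indexed sites in $[1-1/n,1]$, and take $Q\le1/n$. A relay user's gain is half the distance between his two sites, which lies in $[\frac12-\frac1n,\frac12]$. On the square, use the same arrangement along a diagonal. This multiplies both the gains and $R$ by $\sqrt2$.

*Choice of parameters.* Put $t=a/(a-s)$. Add $\lfloor n(1-a)/a\rfloor$ users at new, distinct, known sites, who query those sites, and decrease $Q$ to keep all sites separated. This changes none of $S$, $H$, $C$ and $\Pi$. Now $n/N\to a$, and
$$S/N\to s,\qquad H/N\to s+(a-s)\phi_m(t),\qquad C/N\to a(1-1/m).$$
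For $m=2$ we also have $G/N\to a$, which proves (ii). Letting $m\to\infty$ sufficiently slowly proves (i).

If $s=0$, then $t=1$ and every user queries once. No strategy gives a user more than $\min_y\mathbb E D(X_i,y)$, because the adversary may ignore the transcript. Here every user obtains exactly that value. ∎

*Sharpness of Corollary 2.* Take the relay with $t=1$. Replace its $m-1$ initial users by $2m$ users who are uniform on $m$ new separated sites. Each of them queries his own site if uncovered. At least $m$ of them are covered, and these query $a_{2-m},\dots,a_0$ in turn, repeating $a_0$ afterwards. Now every user satisfies the hypothesis with $\epsilon=1/m$, and $N$, $H$ and $C$ change by $O(1)$. Since $C^{\rm hide}\le H$, the ratio $C/(C^{\rm hide}+\epsilon N)$ tends to $e$ as first $n$ and then $m$ tend to infinity.

## Appendix F: Proof of Proposition 3

*Hits.* Condition on all locations. Partition the users into $\tau$ groups so that one point serves all members of each group.

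Consider a group of size $g$, and let $j$ be its first uncovered member, if there is one. Whether a user is this member is determined before he tosses his coin. Any later member $k$ has $Q_k\ge Q_j$ and $|X_j-X_k|\le Q_j+Q_k$. With probability at least $1/2$, user $j$ queries in the direction of $X_k$. That query is at distance at most
$$\big|\,|X_j-X_k|-Q_j\big|\le Q_k$$
from $X_k$, since clipping can only reduce the distance. So the group has at most $1+(g-1)/2$ uncovered members in expectation, and at least $(g-1)/2$ hits. Summing over the groups gives $(N-\tau)/2$. Now average over the locations.

*Privacy.* Each user privately draws an independent sample $X_i'\sim\psi_i$. Let $\mathcal X_i^{in}$ be the set of locations at which he would be covered. He acts as follows.

- If $X_i\notin\mathcal X_i^{in}$, he sends the binary query from $X_i$.
- If $X_i\in\mathcal X_i^{in}$ and $X_i'\notin\mathcal X_i^{in}$, he sends the binary query from $X_i'$.
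- If both points lie in $\mathcal X_i^{in}$, he queries $0$.

Condition on $T_{i-1}$. Let $E$ be the event that at least one of the two points lies in $\mathcal X_i^{in}$. On $E$, exchanging $X_i$ and $X_i'$ leaves the law of the query unchanged. So for any guess $\hat x$ based on $T_i$,
$$\mathbb E|X_i-\hat x|\ge\tfrac12\mathbb E\big[(|X_i-\hat x|+|X_i'-\hat x|)\mathbf 1_E\big]\ge\tfrac12\mathbb E\big[|X_i-X_i'|\,\mathbf 1\{X_i\in\mathcal X_i^{in}\}\big]\ge\tfrac v2\,\psi_i(\mathcal X_i^{in}).$$
Hence $\Pi$ is at least $v/2$ times the expected number of hits, and so at least $vH^{\rm off}/4$. ∎

## Appendix G: Proof of Proposition 4

An uncovered user's only query is his own cell, which gives the first inequality in (6). The second is trivial for $n=0$, so let $n\ge1$.

Write $p_x$ for the prior probability of cell $x$, and put $r_x=(1-p_x)^n$. Then $h_n=\sum_xp_x(1-r_x)$. Every cell occupied by one of the first $n$ users is in the cache. Let $b_x$ be the probability that, after $n$ turns, $x$ is in the cache although none of these users occupies it. User $n+1$ is covered with probability $h_n+\sum_xp_xb_x$.

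Clearly $b_x\le r_x$. The cache holds at most $n$ cells, so
$$\sum_xb_x\le n-\sum_x(1-r_x)=\sum_x(np_x-1+r_x).$$
With $\gamma=1/(e-1)$, these two constraints give
$$\sum_xp_xb_x\le\sum_x\Big[\Big(p_x-\frac\gamma n\Big)_+r_x+\frac\gamma n(np_x-1+r_x)\Big].$$

We claim that each bracket is at most $\gamma p_x(1-r_x)$.

- If $p_x\le\gamma/n$, the claim rearranges to $(1+np_x)r_x\le1$.
- If $p_x>\gamma/n$, it rearranges to $np_xr_x\le\gamma/(1+\gamma)=1/e$.

Both follow from $r_x\le e^{-np_x}$. The coverage probability is therefore at most $(1+\gamma)h_n$, proving (6).

For sharpness, take the uniform prior on $n$ cells. Each of the first $n$ users queries his own cell if uncovered, and any uncached cell otherwise. All cells are then cached, and user $n+1$ sends a fixed query. This gives $c_{n+1}=1-1/n$, while $h_n=1-(1-1/n)^n\to1-1/e$. ∎

## Appendix H: Proof of Proposition 5

*Instance.* Fix $m\ge2$. For each stage $k=1,\dots,m$, attach $m$ hubs to a common root by edges of length $1$. Attach $J$ leaves to each stage-$k$ hub by edges of length $k$.

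The common prior picks stage $k$ with probability $\theta_k$ proportional to $(m+2)^k$, and then a uniform leaf of that stage. Class $k$ consists of $N_k=\lceil m/\theta_k\rceil$ users of flexibility $k$. The classes act in increasing order. The total $N=\sum_kN_k$ does not depend on $J$, and we set $J=N^2$.

Call a class-$k$ user *low*, *matched* or *high* according as the stage of his leaf is below, equal to or above $k$. Only his own leaf serves a high user. Only his own leaf and its hub serve a matched user.

The number $P_k$ of matched users in class $k$ is binomial with mean in $[m,m+1]$. A given stage-$k$ hub has no matched user with probability
$$\beta_k=(1-\theta_k/m)^{N_k}\in[1/8,\,1/e].$$
The lower bound uses $1-x\ge4^{-x}$ on $[0,\frac12]$ and $N_k\theta_k/m\le3/2$.

*Upper bound on $H^{\rm off}$.* Delete all but one matched user at each hub, all low users, and one user from each pair that shares a leaf. No point serves two of the remaining users, so $N-\tau$ is at most the number deleted. In expectation:

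- The first deletion removes at most $m(1+m/e)$ users.
- The second removes at most $m$, because $\sum_{j<k}\theta_j\le\theta_k/(m+1)$.
- The third removes at most $N^2/J=1$.

Thus $H^{\rm off}\le m^2/e+2m+1$. Also $H^{\rm off}>0$, since two users share a leaf with positive probability.

*Scheme.* An unmatched user queries his own leaf. A matched user whose hub is not in the cache queries that hub. Any other matched user is called *free*. A free user of class $k$ queries the first uncached hub of stage $k+1$, or the root if there is none. Every user is served.

Let $V_k$ be the set of stage-$k$ hubs that are uncached when class $k$ begins, and put $\nu_k=\mathbb E|V_k|$. Let $O_k$ be the number of hubs in $V_k$ that have a matched user. Class $k$ has $F_k=P_k-O_k$ free users. Since $V_k$ is independent of the class-$k$ locations, $\mathbb EO_k=(1-\beta_k)\nu_k\le\frac78\nu_k$. For $k<m$,
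$$|V_{k+1}|=(m-F_k)_+\le(m-P_k)_++O_k .$$
The variable $P_k$ has mean at least $m$ and variance at most $m+1$, so $\nu_{k+1}\le\sqrt{m+1}+\frac78\nu_k$. With $\nu_1=m$, this gives $\sum_k\nu_k\le8m(1+\sqrt{m+1})$. Hence
$$\sum_k\mathbb EF_k\ge m^2-O(m^{3/2}).$$

*Concealment.* The query that a user would send if free is determined by the earlier history. So is the adversary's guess after that query, which is therefore independent of his location. No point is within distance $k$ of leaves of two different stage-$k$ hubs. A class-$k$ user is thus both free and within distance $k$ of the guess with probability at most $\theta_k/m$. These probabilities sum to at most $m+1$ over all users.

Therefore $C\ge m^2-O(m^{3/2})$, and $C/H^{\rm off}\ge e-o(1)$ as $m\to\infty$. ∎
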